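# The Largest Margin of a Nearly Log-Concave Sample

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine, up to constant factors, how large a margin a linear classifier can achieve on N independent samples from a β-log-concave distribution with covariance Σ. The classifier may depend on the sample, but must give each class probability at least p. The sample size at which margin γ stops being attainable is of order max{1, σ/γ} log det(I + Σ/γ²), when this is at least one; here σ² is the top eigenvalue of Σ. We prove a second threshold, involving the effective dimension of Σ, for labels given by a fixed halfspace that satisfies the same balance condition. All constants depend only on β and p. For supports of diameter D we obtain the order of the worst-case margin for every dimension n ≥ 2 and sample size. It is at most of order DN^{-1/3}, and a cylinder attains this order when n ≥ N^{2/3}.**

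***Index Terms*— classification, effective dimension, log-concave distributions, margin, statistical learning theory**

## I. Introduction

Caramanis and Mannor [1] used an isoperimetric inequality to show that large margins are unlikely under nearly log-concave distributions. If the support has diameter $D$, a fixed classifier with two substantial classes typically has margin $O(D/N)$ on $N$ samples. A learning algorithm, however, chooses its classifier after seeing the data. The last section of [1] therefore asks for a bound on the largest margin over a family of classifiers, and gives one in terms of covering numbers. For linear classifiers these numbers are exponential in the dimension. In this paper we show how far that bound can be improved, by proving matching upper and lower bounds for each β-log-concave distribution separately.

As observed in [1], classifiers that cut off only a remote tail must be excluded. We call a classifier balanced if both classes have probability at least a fixed $p$. Our constants depend on $\beta$ and $p$, and on nothing else.

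In Section II we collect the properties of β-log-concave distributions that we need.

In Section III the labels are given by a balanced halfspace. We show that the threshold sample size for margin $\gamma$ is $d/\tau$. Here $d=\operatorname{tr}\Sigma(\Sigma+\gamma^2I)^{-1}$ is the effective dimension, and $\tau$ measures how well the halfspace can be approximated at scale $\gamma$.

In Section IV we answer the question of [1] for balanced linear classifiers. The labels are now free, and the effective dimension is replaced by $\log\det(I+\Sigma/\gamma^2)$. The main work is the lower bound, which shows that every nearly log-concave sample is likely to contain an empty slab of the predicted width.

In Section V we return to the diameter. The largest margin is $O(DN^{-1/3})$ in every dimension, and an example shows that this cannot be improved. Thus the rate $1/N$ of [1] does not survive optimization over linear classifiers, but its independence of the dimension does.

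The study of such thresholds goes back to Cover [2] and Gardner [3]. Exact asymptotics for the labelled margin are known for random labels [4], and for anisotropic Gaussian data with $N$ proportional to the dimension [5]. Non-rigorous calculations for Gaussian data with power-law spectra appear in [6]. Sabato, Srebro and Tishby [7] related a spectral quantity similar to $d$ to the sample complexity of large margin learning, with lower bounds for independent sub-Gaussian coordinates. Distribution-free margin bounds are developed in [8]–[10]. Those techniques, together with [1], lead to upper bounds of order $DN^{-1/3}$ up to logarithms, but they do not determine the margin of a given distribution. The problem with free labels is maximum margin clustering [11], [12]; spurious structure in projections of Gaussian samples is studied in [13].

Our results do not give exact constants, as [4] and [5] do. On the other hand, they are two-sided and non-asymptotic, lose no logarithmic factor, and allow any covariance and dependent coordinates. Among our tools, the use of planar marginals near the decision boundary follows [14]. Adding constraints one at a time is an idea from Talagrand's work on the perceptron [15], and the combination of random rounding with small-ball estimates is used in [16].

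## II. Nearly Log-Concave Distributions

*Definition 1:* A density $f$ on $\mathbb R^n$ is *β-log-concave* if
$$f(\theta x+(1-\theta)x')\ge e^{-\beta}f(x)^\theta f(x')^{1-\theta}$$
for all $x,x'$ and all $\theta\in(0,1)$.

This property passes to marginals [1, Lemma 3] and is invariant under invertible affine maps.

Throughout, $n\ge2$, $\beta\geq0$ and $p\in(0,1/2)$. The letters $c,C$ denote positive constants that depend only on $\beta,p$ and may change between occurrences. The points $X_1,\dots,X_N$ are independent with a β-log-concave law $\mu$. We choose coordinates so that $\mu$ has mean zero and covariance $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with $\sigma^2=\lambda_1\ge\dots\ge\lambda_n>0$.

For an affine function $g$, we write $\|g\|$ for its norm in $L^2(\mu)$ and $|\nabla g|$ for the Euclidean norm of its gradient. We call $g$ *balanced* if $p\le\mu(g>0)\le1-p$.

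We use three results from the literature, in which $C_0$ is an absolute constant. A distribution is isotropic if it has mean zero and identity covariance.

1. (Klartag and Lehec [17].) An isotropic log-concave density on $\mathbb R^k$ is bounded by $C_0^k$.
2. (Paouris [18].) If $W$ has such a density, then $\Pr(|W|\ge C_0s)\le e^{-s}$ for $s\ge\sqrt k$.
3. (Bobkov and Chistyakov [19].) If independent vectors $W_i\in\mathbb R^k$ have densities bounded by $M$, and $\sum a_i^2=1$, then $\sum a_iW_i$ has density bounded by $e^{k/2}M$.

*Lemma 1:* Let $f$ be an isotropic β-log-concave density on $\mathbb R^k$.

(a) $f\le C^k$.

(b) If $k=2$, then $f(z)\le Ce^{-c|z|}$.

(c) If $k=2$ and both sides of a line have mass at least $p$, then $f\ge c$ on a disc of radius $c$ whose center lies on the line and has norm at most $C$.

PROOF. We start with the argument of Hyers and Ulam [20]. By Carathéodory's theorem, the convex envelope of $-\log f$ is an infimum over convex combinations of $k+1$ points. Apply Definition 1 along a balanced binary tree with these points as leaves. This gives a log-concave function $F$ with
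$$f\le F\le Mf,\qquad M=e^{\beta\lceil\log_2(k+1)\rceil}.$$
(This step does not use isotropy, so it also shows that $\mu$ has finite moments.)

The density $\bar F=F/\int F$ satisfies $f\le M\bar F$. Let $a$ and $S$ be its mean and covariance. Integrating the tail bound of [18] gives
$$k(\det S)^{-1/k}\le\operatorname{tr}S^{-1}\le\int|S^{-1/2}(z-a)|^2f(z)\,dz\le C(\sqrt k+\log M)^2\le Ck .$$
By [17], $f\le MC_0^k(\det S)^{-1/2}\le C^k$, which is (a).

Now let $k=2$, and let $Z$ have density $f$. By Chebyshev's inequality, any set of mass at least $q$ contains a point $z$ with
$$|z|\le2/\sqrt q,\qquad f(z)\ge q^2/(8\pi).\tag{II.1}$$
For a unit vector $u$, the variable $\langle u,Z\rangle$ has bounded density by (a). Hence $\mathbb E\langle u,Z\rangle_+=\frac12\mathbb E|\langle u,Z\rangle|\ge c$. Since its variance is one, $\Pr(\langle u,Z\rangle\ge c)\ge c$. By (II.1), the convex hull of $\{f\ge c\}$ contains a disc of radius $c$ about the origin. On that disc $F\ge c$. Thus $f\ge c_0$ on $\{|z|\le c_0\}$ for some constant $c_0\le1$.

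Let $R=2e^{\beta+1}/c_0^2$ and $|z|\ge R$. The discs of radius $c_0/2$ about $\theta z$, for $0\le\theta\le R/(2|z|)$, cover an area of at least $c_0R/2$. On them,
$$f\ge e^{-\beta}c_0\min\{1,f(z)\}^{R/(2|z|)}.$$
Since $\int f=1$, we get $f(z)\le e^{-2|z|/R}$. Together with (a), this proves (b).

For (c), rotate so that the line is $\{z_1=b\}$ with $b\ge0$. The set $\{z_1\ge b+c\}$ has mass at least $p/2$, so it contains a point $z'$ with $|z'|\le C$ and $f(z')\ge c$. Put $\theta=b/z_1'$. Then $1-\theta\ge c$, and Definition 1 gives $f\ge c$ on the disc of radius $(1-\theta)c_0$ about $\theta z'$. □

The next lemma describes $\mu$ near a hyperplane.

*Lemma 2:* Let $t$ and $h$ be affine, with $\operatorname{Var}t=1$, and let $y=\operatorname{sign}t$.

(a) If $\|h\|\le1$ and $s>0$, then $\mathbb E\big[(1+h^2)\mathbf 1\{|t|\le s(1+h^2)\}\big]\le Cs$.

(b) Suppose that $t$ is balanced, $0<s\le1$, and $S=\{|t|\le s\}$. Then $\mu(S)\ge cs$ and $\mathbb E[h^2\mid S]\le C\|h\|^2$. If $h$ is uncorrelated with $t$, then also
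$$\Pr(-yh\ge c_1\|h\|\mid S)\ge c_1$$
for a constant $c_1\in(0,1]$.

PROOF. Choose an affine $u$ such that $z=(t-\mathbb Et,u)$ is isotropic and $h$ is an affine function of $z$.

In (a) we have $h^2\le1+|z|^2$. The part of the region of integration with $j-1\le|z|<j$ has area at most $Csj^3$. There the integrand is at most $Cj^2$ and the density is at most $Ce^{-cj}$. Summing over $j\geq1$ proves (a).

In (b), Lemma 1(c) shows that $(t,u)$ has density at least $c$ on $[-c,c]\times J$, where $J\subset[-C,C]$ is a closed interval of length $c$. Hence $\mu(S)\ge cs$, and the second claim follows from (a).

If $h$ is uncorrelated with $t$, then $h=a_0+a_1u$, so $\max_J|h|\ge c\|h\|$. Take an endpoint where this maximum is attained. On the adjacent quarter of $J$, the function $h$ has constant sign and $|h|\ge\frac12\max_J|h|$. Restricting $t$ to the opposite sign gives a subset of $S$ of measure at least $cs$. Since $\mu(S)\le Cs$, the last claim follows. □

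Both of our upper bounds use the following standard consequence of uniform convergence.

*Lemma 3:* Let $\mu(S)=q>0$, and let $\Psi$ be a vector-valued function with $\mathbb E[|\Psi|^2\mid S]\le R$. Let $T\subset\mathbb R$ be an interval, let $0<\eta\le1$, and assume $Nq\ge32R/\eta^4$. With probability at least $1-2e^{-\eta^2Nq/8}$, the following holds for all $|a|\le1$: if $\Pr(\langle a,\Psi\rangle\in T\mid S)\ge\eta$, then some $X_i\in S$ has $\operatorname{dist}(\langle a,\Psi(X_i)\rangle,T)<\eta$.

PROOF. Except with probability $e^{-Nq/8}$, the set $S$ contains $m\ge Nq/2$ sample points. Condition on their indices. Put $\phi(x)=(1-\operatorname{dist}(x,T)/\eta)_+$ and
$$W=\sup_{|a|\le1}\Big(\mathbb E[\phi(\langle a,\Psi\rangle)\mid S]-\frac1m\sum_{X_i\in S}\phi(\langle a,\Psi(X_i)\rangle)\Big).$$
Symmetrization and contraction give $\mathbb EW\le(2/\eta)\sqrt{R/m}\le\eta/2$. The bounded differences inequality then gives $\Pr(W\ge\eta)\le e^{-\eta^2m/2}$; see [21] for these tools. The conclusion holds whenever $W<\eta$. □

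## III. The Margin of a Labelled Sample

Let $t$ be affine with $\operatorname{Var}t=1$. Put $y=\operatorname{sign}t$ and $y_i=y(X_i)$. The margin of the labelled sample is
$$\Gamma_N(t)=\sup_g\ \min_i\frac{y_ig(X_i)}{|\nabla g|},$$
where $g$ ranges over nonconstant affine functions. This is half the distance between the convex hulls of the two classes, and is infinite if one class is empty.

For $\gamma>0$ and $w=\nabla t$, define
$$q_j=\frac{\lambda_j}{\lambda_j+\gamma^2},\qquad d=d(\gamma)=\sum_jq_j,\qquad \tau=\tau(\gamma)=\gamma\Big(\sum_jq_jw_j^2\Big)^{1/2}.$$
Since $\sum\lambda_jw_j^2=1$, we have $\gamma/\sqrt{\sigma^2+\gamma^2}\le\tau\le1$. The lower bound is attained when $w$ is along the first axis.

*Theorem 1:* Let $\mu$ be β-log-concave, let $t$ be balanced with variance one, and let $\gamma>0$.

(a) $\Pr(\Gamma_N(t)<\gamma)\le CN\tau/d$.

(b) If $N\tau\ge C(1+d)$, then $\Pr(\Gamma_N(t)>\gamma)\le e^{-cN\tau}$.

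Since $\tau^2\ge1-d$, the term $1$ in (b) matters only when $d/\tau$ is bounded. The threshold is therefore of order $\max\{1,d/\tau\}$.

We first fix some notation. Put
$$\|g\|_\gamma^2=\|g\|^2+\gamma^2|\nabla g|^2,\qquad\xi(x)=(\Sigma+\gamma^2I)^{-1/2}x.$$
Then $\mathbb E|\xi|^2=d$. Every affine $g$ can be written as $a_0+\langle a,\xi\rangle$ with $a_0^2+|a|^2=\|g\|_\gamma^2$.

Let $g_0(x)=\mathbb Et+\sum q_jw_jx_j$. Completing the square in each coordinate gives, for all affine $g$ and real $\kappa$,
$$\|g-\kappa t\|^2+\gamma^2|\nabla g|^2=\kappa^2\tau^2+\|g-\kappa g_0\|_\gamma^2.\tag{III.1}$$
In particular, $\gamma|\nabla g_0|\le\tau$, and the function $h_0=(g_0-t)/\tau$ has $\|h_0\|\le1$.

*Proof of Theorem 1(b):* Suppose that $y_ig(X_i)>s:=\gamma|\nabla g|>0$ for all $i$. Write $g=\kappa t+h$ with $h$ uncorrelated with $t$, and rescale so that $s^2+\|h\|^2=1$. By (III.1), $|\kappa|\tau\le1$. Moreover, $h=\kappa\tau h_0+(g-\kappa g_0)$ is the inner product of $(h_0,1,\xi)$ with a unit vector. Thus
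$$s-yh=\langle a,\Psi\rangle,\qquad|a|\le1,\qquad\Psi=\sqrt2\,(1,-yh_0,-y,-y\xi).$$

Take $\eta=c_1/2$ and $S=\{|t|\le\eta\tau\}$. Neither $S$ nor $\Psi$ depends on $g$. Lemma 2 gives $\mu(S)\ge c\tau$ and $\mathbb E[|\Psi|^2\mid S]\le C(1+d)$. Since $s+c_1\|h\|\ge c_1$, it also gives $\Pr(s-yh\ge2\eta\mid S)\ge\eta$.

By Lemma 3, outside one event of probability $2e^{-cN\tau}$, some $X_i\in S$ has $s-y_ih(X_i)>\eta$. Then $y_ig(X_i)\le\eta+y_ih(X_i)<s$, a contradiction. The factor $2$ is absorbed because $N\tau\ge C$. □

For the lower bound we correct $g_0$ on the points near the boundary.

*Proposition 1:* Let $t$ have variance one; it need not be balanced. With probability at least $1-CN\tau/d$ there is an affine $g$ with $y_ig(X_i)\ge\tau$ for all $i$, and
$$\mathbb Eg=\mathbb Et,\qquad\|g-t\|\le2\tau,\qquad\gamma|\nabla g|\le2\tau .$$

The proof has three steps.

1. If no correction exists, duality gives an unusually short combination of the sample points.
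2. Random rounding makes its coefficients integers.
3. There are few such integer combinations, and each is very unlikely to be short.

PROOF. We look for $g=g_0+\tau\langle a,\xi\rangle$ with $|a|\le1$, which ensures the three displayed properties. Put
$$r=1+\lfloor|t|/\tau\rfloor,\qquad\omega=(2+|h_0|-r/2)_+ .$$
A subscript $i$ denotes evaluation at $X_i$. Since $yg_0/\tau\ge r-1-|h_0|$, it suffices to find $|a|\le1$ such that
$$\langle a,y_i\xi_i\rangle\ge\omega_i-r_i/2\quad\text{for all }i.\tag{III.2}$$

If $\omega>0$, then $|t|\le6\tau(1+h_0^2)$. Also $\omega^2\le5(1+h_0^2)$. Lemma 2(a) therefore gives $\Pr(\omega>0)\le C\tau$ and $\mathbb E\omega^2\le C\tau$. In particular, $a=0$ works with probability at least $1-CN\tau$, which settles the case $d<4$. Assume from now on that $d\ge4$, and put $k=\lfloor d\rfloor-1\ge d/2$.

A *cell* is a level set of the pair $(y,r)$. On a cell, $t$ ranges over an interval of length $\tau$, so each cell has measure at most $C\tau$. Call a cell *light* if $r\le d$ on it and its measure is less than $\tau e^{-d}$. For a constant $\epsilon\le1/12$ to be chosen in Step 3, consider the conditions

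- (i) $\sum\omega_i^2\le\epsilon^2d$;
- (ii) $\sum(|\xi_i|^2/d-r_i)_+\le\epsilon d$;
- (iii) $\sum e^{-r_i}\le d/4$;
- (iv) no sample point lies in a light cell.

Each summand in (i)–(iii) has expectation at most $C\tau$. For (iii), sum over the cells. For (ii), let $Z=\Sigma^{-1/2}X$ with $X\sim\mu$. Then $|\xi|^2/d$ is a convex combination of the squared coordinates of $Z$. Each coordinate $z$ satisfies $\mathbb E(z^2-r)_+\le C\tau$ by Lemma 2(a), and convexity gives the claim.

The light cells have total measure at most $2d\tau e^{-d}$. By Markov's inequality, all four conditions hold except with probability $C\epsilon^{-2}N\tau/d$.

**Step 1:** Suppose that (i)–(iv) hold and (III.2) has no solution. The compact convex set $\{(\langle a,y_i\xi_i\rangle)_i:|a|\le1\}$ is then disjoint from the translated orthant defined by (III.2). Separation gives a vector $\alpha\ge0$, normalized by $|\alpha|^2=d$, such that
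$$\Big|\sum\alpha_iy_i\xi_i\Big|+\frac12\sum\alpha_ir_i\le\sum\alpha_i\omega_i\le\epsilon d.$$

**Step 2:** Round each $\alpha_i$ independently to an adjacent integer $\nu_i$ with mean $\alpha_i$. Then $\operatorname{Var}\nu_i\le\min\{\alpha_i,1\}$. Taking expectations over the rounding and using (ii),
$$\mathbb E\sum\nu_ir_i\le2\epsilon d,\qquad
\mathbb E\Big|\sum\nu_iy_i\xi_i\Big|^2\le\epsilon^2d^2+d\Big(\sum\alpha_ir_i+\epsilon d\Big)\le4\epsilon d^2.$$
For every outcome,
$$|\nu|^2\ge\sum(\alpha_i^2-2\alpha_i)\ge d-4\epsilon d\ge d/2.$$
For some outcome, neither of the two random quantities exceeds three times its mean. Thus there is a nonzero $\nu\in\mathbb Z_+^N$ with
$$\sum\nu_ir_i\le d/2,\qquad\Big|\sum\nu_iy_i\xi_i\Big|^2\le24\epsilon d\,|\nu|^2.\tag{III.3}$$

**Step 3:** Condition only on the cells containing the sample points, and suppose that these cells satisfy (iii) and (iv). The points remain independent. The number of vectors satisfying the first condition in (III.3) is at most
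$$e^{d/2}\prod_i(1-e^{-r_i})^{-1}\le\exp\Big(d/2+2\sum e^{-r_i}\Big)\le e^d.$$

Fix a nonzero one, and put $V=\sum\nu_iy_i\Sigma^{-1/2}X_i/|\nu|$. Let $P$ be an orthogonal projection of rank $k$ that annihilates $\Sigma^{1/2}w$. Before conditioning, $(t,PZ)$ has density at most $C^{k+1}$ by Lemma 1(a). Each point with $\nu_i\neq0$ lies in a cell of measure at least $\tau e^{-d}$. Conditionally on such a cell, $PZ$ has density at most $C^{k+1}e^d\le C^k$, after enlarging $C$.

By [19], $PV$ also has density at most $C^k$. Bounding the volume of a ball gives $\Pr(|PV|^2\le sd)\le(Cs)^{k/2}$ for all $s>0$. Integrating this bound,
$$\mathbb E(|PV|^2/d)^{-k/4}\le2C^{k/4}.\tag{III.4}$$

The vector $(k+1)(q_j)_j/d$ has entries in $[0,1]$ that sum to $k+1$. It is therefore a convex combination of indicators of sets of size $k+1$. Each corresponding coordinate subspace contains a $k$-dimensional subspace orthogonal to $\Sigma^{1/2}w$. It follows that
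$$\Big|\sum\nu_iy_i\xi_i\Big|^2\Big/|\nu|^2=\sum_jq_jV_j^2$$
dominates a fixed convex combination of variables $|PV|^2$ of the above type. By (III.4), the convexity of $s^{-k/4}$ and Markov's inequality, the second condition in (III.3) has probability at most $2(24C\epsilon)^{k/4}$. Here $C$ does not depend on $\epsilon$. Choose $\epsilon$ so that this is at most $e^{-2d}$.

Thus (III.3) has a nonzero solution with conditional probability at most $e^{-d}$. It has none unless some $r_i\le d$, an event of probability at most $CN\tau d$. The total contribution is at most $CN\tau de^{-d}\le CN\tau/d$. □

*Proof of Theorem 1(a):* Apply Proposition 1 at scale $2\gamma$, and note that $\tau(2\gamma)\le2\tau(\gamma)$ and $d(2\gamma)\ge d(\gamma)/4$. The resulting $g$ satisfies $y_ig(X_i)\ge\tau(2\gamma)\ge\gamma|\nabla g|$. If $g$ is constant, all labels agree and the margin is infinite. □

## IV. The Largest Margin over All Balanced Classifiers

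We now consider the uniform margin of [1, Section VI] for the family of balanced linear classifiers:
$$\Gamma_N=\sup_{g\text{ balanced}}\ \min_i\frac{|g(X_i)|}{|\nabla g|}.$$
Define
$$\rho=\rho(\gamma)=\min\{1,\gamma/\sigma\},\qquad L=L(\gamma)=\log\det(I+\Sigma/\gamma^2).$$

*Theorem 2:* Let $\mu$ be β-log-concave, and let $\gamma>0$.

(a) $\Pr(\Gamma_N<\gamma)\le CN\rho/L$.

(b) If $N\rho\ge C(1+L)$, then $\Pr(\Gamma_N>\gamma)\le e^{-cN\rho}$.

The order of the exponent in (b) is optimal for $\gamma\le c\sigma$. Indeed, let $t_1=(x_1-m)/\sigma$, where $m$ is a median of $x_1$. This one classifier has margin greater than $\gamma$ with probability at least $(1-C\rho)^N$.

*Proof of Theorem 2(b):* Normalize each balanced $g$ to have variance one. Chebyshev's inequality gives $\|g\|\le b:=\sqrt{1+1/p}$. Also $\gamma|\nabla g|\ge\rho$.

First consider all $g$ with $\gamma|\nabla g|\ge4b$. The function $h=g/(\gamma|\nabla g|)$ has $\|h\|\le1/4$ and $\|h\|_\gamma\le2$. Apply Lemma 3 with $S=\mathbb R^n$, $\Psi=2(1,\xi)$, $T=[-\frac12,\frac12]$ and $\eta=\frac12$. Except with probability $2e^{-cN}$, every such $h$ has $|h(X_i)|<1$ for some $i$.

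Each remaining $g$ belongs to a class
$$\mathcal G_s=\{g\text{ balanced}:\operatorname{Var}g=1,\ s\le\gamma|\nabla g|\le2s\}$$
with $s=2^j\rho\le4b$ for an integer $j\ge0$. Take a maximal $\delta s$-separated subset of $\mathcal G_s$ in the norm $\|\cdot\|$, where $\delta\le1$ is a small constant.

To bound its size, consider an $\varepsilon$-separated set in an ellipsoid with semiaxes $b_l$. Its projection onto the axes with $b_l>\varepsilon/4$ is $\varepsilon/2$-separated. Comparing volumes, its cardinality is at most
$$\prod_{b_l>\varepsilon/4}\frac{8b_l}{\varepsilon}\le\exp\Big(C\sum_l\log(1+b_l^2/\varepsilon^2)\Big).$$
In the coordinates $(\mathbb Eg,\Sigma^{1/2}\nabla g)$, the norm $\|\cdot\|$ is Euclidean. The class $\mathcal G_s$ lies in the ellipsoid with semiaxes $2b$ and $4s\sqrt{\lambda_l}/\gamma$. Since $\log(1/\rho)\le L$, our net has at most $e^{C(1+L)}$ points.

Fix a net point $t$, and let $S=\{|t|\le s/(4b)\}$. If $g\in\mathcal G_s$ is within $\delta s$ of $t$, then $h=(g-t)/s$ has $\|h\|\le\delta$ and $\|h\|_\gamma\le5$. By Lemma 2(b), we can fix $\delta$ so that $\Pr(|h|\le\frac14\mid S)\ge\frac12$.

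Apply Lemma 3 with $\Psi=5(1,\xi)$, $T=[-\frac14,\frac14]$ and $\eta=\frac12$. Its hypothesis holds because $\mu(S)\ge cs\ge c\rho$ and $d\le L$. Except with probability $2e^{-cNs}$, every such $g$ has a sample point with
$$|g(X_i)|<s/4+3s/4\le\gamma|\nabla g|.$$
The total exceptional probability is at most
$$2e^{-cN}+\sum_{j\ge0}2\exp\big(C(1+L)-c2^jN\rho\big).$$
This is at most $e^{-cN\rho}$, after adjusting constants, when $N\rho/(1+L)$ is large enough. □

We turn to the lower bound. Proposition 1 supplies the part of $L$ that is comparable to $d$. For the rest, we start with a ball of classifiers and delete those whose margin is violated as the points arrive. The surviving set is generally not convex. The key fact is that, whatever its shape, one new point is very unlikely to delete half of it while its volume remains large.

By Lemma 2(a), the signs of $g$ and $t_1$ differ on a set of measure at most $C\|g-t_1\|$. Fix a constant $\delta_0\in(0,1]$ such that every affine $g$ with $\|g-t_1\|\le\delta_0$ is balanced. By rescaling the space and $\gamma$ together, assume that $\sigma=1$.

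For $1\le k\le n$ and $u$ in the unit ball $B^k$, put
$$g_u(x)=t_1(x)+\delta_0\Big(u_1+\sum_{j=2}^ku_jx_j\Big),\qquad\Lambda=\sum_{j\le k}\log\frac{\lambda_j}{\gamma^2}.$$
Each $g_u$ is balanced, with $|\nabla g_u|\le2$ and $\operatorname{Var}g_u\ge1$. Let $v$ be the uniform probability measure on $B^k$.

*Lemma 4:* Let $U\subset B^k$ be a Borel set with $v(U)>0$. Put $U(x)=\{u\in U:|g_u(x)|<2\gamma\}$ and $F_U(x)=v(U(x))/v(U)$. Then
$$\mathbb EF_U\le C\gamma,\qquad\mathbb EF_U^{k+3}\le\gamma\,C_1^ke^{-\Lambda/2}\,v(U)^{-2},$$
where $C_1$ depends only on $\beta,p$.

PROOF. The first inequality follows from $\mu(|g_u|<2\gamma)\le C\gamma$ and Fubini's theorem.

For $u^0,\dots,u^k\in B^k$, let
$$\Delta=|\det(u^1-u^0,\dots,u^k-u^0)|\le2^k.$$
Suppose that $\Delta>0$ and $|g_{u^j}(x)|<2\gamma$ for all $j$. Then $(1,x_2,\dots,x_k)$ lies in the parallelepiped
$$\Pi=\{z:|\langle u^j-u^0,z\rangle|\le4\gamma/\delta_0,\ 1\le j\le k\},$$
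which has volume $(8\gamma/\delta_0)^k/\Delta$. The section $\Pi\cap\{z_1=1\}$ has $(k-1)$-dimensional volume at most $k\operatorname{vol}\Pi$, because $\Pi$ contains the cone over it with apex $0$. (For $k=1$, this volume is counting measure.)

Given $x_2,\dots,x_k$, the coordinate $x_1$ is confined to an interval of length $4\gamma$. By Lemma 1(a), the density of $(x_1,\dots,x_k)$ is at most $C^k\gamma^{-k}e^{-\Lambda/2}$. Hence
$$\Delta^2\,\mu\big(|g_{u^j}|<2\gamma\text{ for all }j\big)\le\gamma\,C^ke^{-\Lambda/2}.\tag{IV.1}$$

In the other direction, let the $u^j$ be independent and uniform on a set $W\subset B^k$ of positive volume. Expanding the squared determinant of the matrix with rows $(1,u^j)$ gives the classical identity
$$\mathbb E\Delta^2=(k+1)!\det\operatorname{Cov}(u^0).$$
The Gaussian maximizes entropy for a given covariance, so $\det\operatorname{Cov}(u^0)\ge(2\pi e)^{-k}(\operatorname{vol}W)^2$. Since $(\operatorname{vol}B^k)^2\ge(4/k)^k$, we obtain
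$$\int_{W^{k+1}}\Delta^2\,dv^{k+1}\ge c^kv(W)^{k+3}.$$
Take $W=U(x)$ and integrate against $\mu$. By Fubini's theorem and (IV.1),
$$c^kv(U)^{k+3}\,\mathbb EF_U^{k+3}\le v(U)^{k+1}\gamma\,C^ke^{-\Lambda/2}.\qquad\square$$

*Proof of Theorem 2(a):* We keep the normalization $\sigma=1$.

**Step 1:** We show that $\Pr(\Gamma_N<\gamma)\le CN\rho/d$.

If $\gamma\le\delta_0/4$, apply Proposition 1 to $t_1$ at scale $2\gamma$. Since $\tau(2\gamma)\le2\gamma$, the resulting $g$ has $\|g-t_1\|\le\delta_0$. It is therefore balanced, and its margin is at least $\gamma$.

If $\gamma>\delta_0/4$, then $\rho\ge c$. Apply Proposition 1 to $t=x_1$ at scale $2(\gamma+1)\le C\gamma$, where the effective dimension is at least $cd$. We obtain a nonzero $g$ with mean zero and $|g(X_i)|\ge(\gamma+1)|\nabla g|$ for all $i$. A median of $g$ has absolute value at most $\sqrt{\operatorname{Var}g}\le|\nabla g|$. Subtracting it gives a balanced classifier with margin at least $\gamma$.

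**Step 2:** Put $A=(16C_1)^8$, where we may assume $C_1\ge1$. Let $k$ be the number of eigenvalues with $\lambda_j\ge A\gamma^2$. If $k\geq1$, then $\rho=\gamma$, and we show that $\Pr(\Gamma_N<\gamma)\le CN\rho/\Lambda$.

Since $\Lambda\ge k\log A$, we have $2^{k+3}C_1^k\le e^{\Lambda/8}$. Whenever $v(U)\ge e^{-\Lambda/8}$, Lemma 4 and Markov's inequality give
$$\Pr(F_U>1/2)\le\gamma e^{-\Lambda/8}\le8\gamma/\Lambda.\tag{IV.2}$$

Let $U_0=B^k$ and $U_i=U_{i-1}\setminus U_{i-1}(X_i)$. Put $F_i=F_{U_{i-1}}(X_i)$ if $v(U_{i-1})\ge e^{-\Lambda/8}$, and $F_i=0$ otherwise.

If $v(U_N)<e^{-\Lambda/8}$, then $\prod(1-F_i)<e^{-\Lambda/8}$. In that case either some $F_i>1/2$, or $\sum F_i>\Lambda/16$. The point $X_i$ is independent of $U_{i-1}$. By (IV.2) and the first inequality of Lemma 4, these two events have total probability at most $CN\gamma/\Lambda$. Outside them $U_N$ is nonempty, and any $u\in U_N$ gives a balanced classifier with margin at least $\gamma$.

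**Step 3:** Set $\Lambda=0$ if $k=0$. We have $\log(1+x)\le(1+A)x/(1+x)$ for $0\le x<A$, and $\log(1+x)\le\log x+(1+A)x/(1+x)$ for $x\ge A$. Thus
$$L\le\Lambda+(1+A)d.$$
The better of the bounds in Steps 1 and 2 proves the theorem. □

The threshold also determines the margin itself.

*Corollary 1:* Let $\gamma_N$ be the unique solution of $N\rho(\gamma)=L(\gamma)$. For $K,N\ge C$,
$$\Pr(\gamma_N/K\le\Gamma_N\le K\gamma_N)\ge1-C/K-e^{-cN}.$$

PROOF. The function $\gamma L/\rho$ decreases on $(0,\sigma]$. On $[\sigma,\infty)$ it lies between $\operatorname{tr}\Sigma/(2\gamma)$ and $\operatorname{tr}\Sigma/\gamma$. Hence $N\rho/L\le2/K$ at $\gamma_N/K$, and $N\rho/L\ge K/2$ at $K\gamma_N$. At the latter point either $\rho=1$ or $L\ge\log2$, so also $N\rho\ge\min\{N,K/3\}$. Now apply Theorem 2. □

For example, if $\mu$ is isotropic and $N\ge Cn$, then $\Gamma_N$ is of order $(n/N)\log(N/n)$. By Theorem 1, the margin for labels given by a balanced halfspace is only of order $n/N$.

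## V. Sharp Bounds in Terms of the Diameter

The margin bounds of [1] use only the diameter of the support. We now find the best uniform bounds of that kind. Define
$$\gamma_{n,N}=\begin{cases}\dfrac nN\log\dfrac{eN}{n^{3/2}},&n\le N^{2/3},\\[2mm]N^{-1/3},&n>N^{2/3},\end{cases}\qquad\qquad\gamma'_{n,N}=\min\Big\{\frac nN,N^{-1/3}\Big\}.$$
Both quantities are $O(N^{-1/3})$, uniformly in $n$.

*Theorem 3:* Let $n\ge2$ and $N\ge1$.

(a) For every β-log-concave $\mu$ whose support has diameter at most $D$, and every balanced $t$,
$$\Pr(\Gamma_N>CD\gamma_{n,N})\le2e^{-cN\gamma_{n,N}},\qquad\Pr(\Gamma_N(t)>CD\gamma'_{n,N})\le2e^{-cN\gamma'_{n,N}}.$$

(b) Let $\mu$ be uniform on the cylinder $\frac D4([-1,1]\times B^{n-1})$, which has diameter less than $D$. Let $t=x_1/\sigma$. For $0<\epsilon\le1$,
$$\Pr(\Gamma_N<\epsilon D\gamma_{n,N})\le C\epsilon,\qquad\Pr(\Gamma_N(t)<\epsilon D\gamma'_{n,N})\le C\epsilon .$$

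PROOF. Rescale so that $D=1$, and put
$$\ell(\gamma)=n\log\Big(1+\frac1{n\gamma^2}\Big),\qquad\tilde\ell(\gamma)=\min\{n,\gamma^{-2}\}.$$
Direct substitution gives $\tilde\ell(\gamma'_{n,N})=N\gamma'_{n,N}\ge1$.

Also, $\ell(\gamma_{n,N})$ is within absolute constant factors of $N\gamma_{n,N}\ge1$. For $n>N^{2/3}$, this follows from $x/2\le\log(1+x)\le x$ on $[0,1]$. Otherwise, put $x=N/n^{3/2}\ge1$ and note that $\log(1+x^2/\log^2(ex))$ is comparable to $\log(ex)$.

In (a) we have $\operatorname{tr}\Sigma\le1$. Thus $d\le\tilde\ell$ and, by concavity, $L\le\ell$. For $\gamma\le1$ we also have $\rho,\tau\ge\gamma/2$. Apply Theorems 2(b) and 1(b) at large constant multiples of $\gamma_{n,N}$ and $\gamma'_{n,N}$, respectively.

If such a multiple exceeds one, the bound is immediate. A balanced hyperplane meets the support, so $\Gamma_N\le1$. The event $\Gamma_N(t)>1$ requires all labels to agree, which has probability at most $2e^{-pN}$.

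In (b), $\lambda_1=1/48$ and the other eigenvalues equal $1/(16(n+1))$. Hence $L\ge c\ell$, $d\ge c\tilde\ell$ and $\rho,\tau\le7\gamma$. Apply Theorems 2(a) and 1(a) at $\epsilon\gamma_{n,N}$ and $\epsilon\gamma'_{n,N}$, using that $\ell$ and $\tilde\ell$ are nonincreasing. □

The cylinder suggests an informal explanation of the exponent $1/3$. Take $D=1$ and $n$ large. About $N\gamma$ points lie within $\gamma$ of the middle cross-section, and their transverse components are nearly orthogonal. Moving the boundary a distance $\gamma$ away from each of them adds about $N\gamma\cdot\gamma^2$ to the squared norm of the classifier. This is affordable until $N\gamma^3$ is of order one.

We have not optimized the dependence of the constants on $\beta$ and $p$. Our results also concern classifiers that are linear in the space where the distribution is nearly log-concave. They do not cover general kernel maps, which need not preserve that property.

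## References

[1] C. Caramanis and S. Mannor. An inequality for nearly log-concave distributions with applications to learning. *IEEE Trans. Inform. Theory*, 53:1043–1057, 2007.

[2] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 14:326–334, 1965.

[3] E. Gardner. The space of interactions in neural network models. *J. Phys. A*, 21:257–270, 1988.

[4] M. Shcherbina and B. Tirozzi. Rigorous solution of the Gardner problem. *Comm. Math. Phys.*, 234:383–422, 2003.

[5] A. Montanari, F. Ruan, Y. Sohn, and J. Yan. The generalization error of max-margin linear classifiers: Benign overfitting and high dimensional asymptotics in the overparametrized regime. arXiv:1911.01544.

[6] H. Cui, B. Loureiro, F. Krzakala, and L. Zdeborová. Error scaling laws for kernel classification under source and capacity conditions. arXiv:2201.12655.

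[7] S. Sabato, N. Srebro, and N. Tishby. Distribution-dependent sample complexity of large margin learning. arXiv:1204.1276.

[8] A. Grønlund, L. Kamma, and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. arXiv:2006.02175.

[9] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692.

[10] S. Hanneke and A. Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. arXiv:2011.04586.

[11] Z. Karnin, E. Liberty, S. Lovett, R. Schwartz, and O. Weinstein. On the furthest hyperplane problem and maximal margin clustering. arXiv:1107.1358.

[12] S. Ben-David, T. Lu, D. Pál, and M. Sotáková. Learning low-density separators. arXiv:0805.2891.

[13] P. J. Bickel, G. Kur, and B. Nadler. Projection pursuit in high dimensions. *Proc. Natl. Acad. Sci. USA*, 115:9151–9156, 2018.

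[14] M. F. Balcan and P. M. Long. Active and passive learning of linear separators under log-concave distributions. arXiv:1211.1082.

[15] M. Talagrand. *Mean Field Models for Spin Glasses*, Vols. I and II. Springer, 2011.

[16] G. V. Livshyts. The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. *J. Anal. Math.*, 145:257–306, 2021.

[17] B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 35, 2025.

[18] G. Paouris. Concentration of mass on convex bodies. *Geom. Funct. Anal.*, 16:1021–1049, 2006.

[19] S. G. Bobkov and G. P. Chistyakov. Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.*, 199:100–106, 2014.

[20] D. H. Hyers and S. M. Ulam. Approximately convex functions. *Proc. Amer. Math. Soc.*, 3:821–828, 1952.

[21] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
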